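# Active Learning of Wide Pyramidal ReLU Networks Approaches Shannon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning can be treated as feedback coding, with the model as the encoder and the labeler as the channel. Canal, Bloch and Rozell computed the capacity $C$ of the logistic label channel under a power constraint on the logit. They showed that logistic regression cannot produce the capacity-achieving input, and suspected the same of Bayesian neural networks. We determine how much this obstruction costs for bias-free ReLU networks of any depth with one logistic output. We assume that the input dimension $d$ and hidden widths satisfy $d\ge k_1$ and $k_\ell\ge3k_{\ell+1}$, with the last width $k_H$ above an absolute constant. The prior is Gaussian with an exponentially unlikely degenerate set removed, and the learner may synthesize inputs of any norm subject to the power constraint. As $\varepsilon\to0$, recovering the $D$ normalized parameters to accuracy $\varepsilon$ takes $\kappa^*\log(1/\varepsilon)$ labels to leading order, where
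$$D/C+c\,k_H\le\kappa^*\le D/C+K\,d\log^3k_1$$
and $c,K>0$ depend only on the power. No such architecture attains capacity, but the gap vanishes as the width grows. The scheme cancels the continuous part of the network's output and applies posterior matching to its activation bits.

## 1 Introduction

An active learner chooses which examples to have labeled, in order to identify a model from few labels. Each label is a noisy observation of the model's output, and each choice may depend on the earlier labels. The learner therefore faces a problem of communication with feedback, and the capacity of the label channel limits how fast it can learn.

Canal et al. (2021) made this correspondence precise and identified its main difficulty. A communications engineer may use any encoder, and posterior matching then achieves capacity. A learner can only use the encoders $\theta\mapsto h_\theta(x)$ that the model provides. For logistic labels under a power constraint, the optimal channel input consists of two point masses. The input in logistic regression is always log-concave, so posterior matching is infeasible there. Canal et al. suspected that it is also infeasible for Bayesian neural networks, and proposed an approximate scheme. This leaves open whether the capacity they computed describes the label complexity of such a model.

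Our main contribution is a coding theorem for bias-free ReLU networks whose layers narrow geometrically, with synthesized queries and in the limit of high accuracy. Its converse supports the suspicion in an operational form: the linear output layer keeps the learning rate strictly below capacity. Its achievability part shows that the relative loss is only $O(\log^3k_1/k_1)$, where $k_1$ is the width of the first hidden layer, uniformly in the depth and the input dimension. When all widths are proportional to the input dimension, the two bounds on the loss agree up to logarithmic factors. Logistic regression, by contrast, loses a fixed fraction of capacity in every dimension.

The scheme uses the fact that a ReLU network is continuous while its derivative is not. We choose an input at which many neurons are close to switching, and spend a polylogarithmic number of labels measuring the output there. After that value is cancelled, a small step along one neuron's coordinate gives one of two logits, according to whether the neuron is active. One measurement thus pays for many nearly optimal uses of the channel.

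### 1.1 Related Work

Posterior matching goes back to Horstein (1963) and was developed for general channels by Shayevitz and Feder (2011). Burnashev and Zigangirov (1974) and Waeber et al. (2013) analyzed it as noisy bisection, and Yavas (2026) gives recent non-asymptotic bounds. These works take a suitable encoder as given. Within active learning, Naghshvar et al. (2015) study finite hypothesis sets, and Sugiyama and Uchida (2026) study label complexity through lossy compression.

The geometry of our queries comes from model extraction. Rolnick and Kording (2020) and Carlini et al. (2020) recover ReLU networks from real-valued outputs by locating the inputs where neurons switch. Carlini et al. (2025) use noiseless class labels and points that lie on both the decision boundary and one switching surface. Our junctions are a many-neuron version of those points. Our identifiability argument follows the approach of Phuong and Lampert (2020). To our knowledge, earlier work has not related the label complexity of a network with logistic labels to the power-constrained capacity.

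We also borrow several devices from feedback communication and control. These are rescaling of the estimation error (Schalkwijk and Kailath, 1966), zooming in and out (Brockett and Liberzon, 2000), backtracking after errors (Feige et al., 1994), and reliability that improves with decoding delay (Sahai and Mitter, 2006).

## 2 Neural Networks as a Communications Model

For $H\ge1$, consider the network
$$h_\theta(x)=W_{H+1}v_H(x),\qquad v_0(x)=x,\qquad v_\ell(x)=\big(W_\ell v_{\ell-1}(x)\big)_+ ,$$
where $W_\ell\in\mathbb R^{k_\ell\times k_{\ell-1}}$, $k_0=d$ and $k_{H+1}=1$. We assume throughout that
$$d\ge k_1,\qquad k_\ell\ge3k_{\ell+1}\quad(1\le\ell\le H),\qquad k_H\ge k_*, \tag{1}$$
where $k_*$ is a sufficiently large absolute constant.

At iteration $t$ the learner chooses any $x_t\in\mathbb R^d$. The channel input is the logit $L_t=h_\theta(x_t)$. The label $Y_t\in\{-1,1\}$ is drawn with fresh noise, and equals $1$ with probability $f(L_t)$, where $f(l)=1/(1+e^{-l})$. We write $\mathcal L_t$ for the first $t$ labeled examples together with the learner's random seed. Logarithms are natural unless marked otherwise.

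**Definition 2.1.** The weights $\theta$ are *regular* if the following conditions hold.

1. $W_1$ has rank $k_1$. For $2\le\ell\le\ell'\le H+1$, every entry of $W_{\ell'}E_{\ell'-1}\cdots E_\ell W_\ell$ is nonzero whenever the $E_i$ are nonzero diagonal $0/1$ matrices.
2. Each hidden layer $\ell$ can be partitioned into at most ten blocks with the following property. After deleting any one block and any two further neurons, the remaining columns of $W_{\ell+1}$ positively span $\mathbb R^{k_{\ell+1}}$.

To remove the scaling symmetries, normalize the rows of $W_1$ and move their norms into the columns of $W_2$, then continue through all layers. This gives $h_\theta=s\,h_{\bar\theta}$ with $s>0$, where every row of the *normal form* $\bar\theta$ is a unit vector. Normal forms lie on a product of spheres of dimension
$$D=\sum_{\ell=1}^{H+1}k_\ell(k_{\ell-1}-1).$$

**Proposition 2.1.** *Under (1), independent centered Gaussian weights, with any positive variance in each layer, are regular with probability at least $1-e^{-c_*k_H}$ for an absolute constant $c_*>0$. Among regular weights, the function $h_\theta$ determines $s$, and determines $\bar\theta$ up to permutations of the hidden neurons.*

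We take the prior to be this Gaussian distribution conditioned on regularity. All proofs are given in Appendix A.

### 2.1 Label Complexity Under a Power Constraint

Fix $P>0$. Canal et al. (2021, Proposition 2.1) showed that the logistic channel with $\mathbb E[L^2]\le P$ has capacity
$$C=\log2-h_b\big(f(\sqrt P)\big),$$
where $h_b$ is the binary entropy. It is achieved by the uniform distribution $B_{\sqrt P}$ on $\{\pm\sqrt P\}$. From now on, $c$ and $K$ denote positive constants that depend only on $P$ and may change between occurrences.

**Definition 2.2.** A policy with $n$ labels *succeeds at accuracy $\varepsilon$* if $\sum_{t\le n}L_t^2\le nP$ and its output is within Euclidean distance $\varepsilon$ of $\bar\theta$, up to permutations of the hidden neurons. The *label complexity* $\kappa^*$ is the infimum of all $\kappa$ for which policies with $\lceil\kappa\log(1/\varepsilon)\rceil$ labels can succeed with probability tending to one as $\varepsilon\to0$.

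The architecture is fixed in this limit, and $D/\kappa^*$ is the best learning rate in nats per label. The power constraint applies to the logit, and the input norm is unrestricted. This freedom is needed for a positive rate, since bounded inputs carry bounded Fisher information.

### 2.2 The Cost of a Linear Output Layer

Given its hidden layers, a network is a logistic regression on the last hidden layer. The log-concavity observed by Canal et al. therefore holds conditionally, and it yields a quantitative converse.

**Proposition 2.2.** *Consider any model with parameters $\theta=(V,a)$ and logit $a^T\psi(V,x)$, where $a$ has a log-concave prior given $V$. If a policy satisfies $\sum_{t\le n}L_t^2\le nP$ with probability at least $1-\delta$, then*
$$I(\theta;\mathcal L_n)+c\,I(a;\mathcal L_n\mid V)\le n(C+K\delta).$$

Information about the output layer is thus charged a premium. In logistic regression all parameters belong to that layer, so the rate is at most $C/(1+c)$ in every dimension. We next show that the hidden layers can be learned with almost no premium.

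## 3 Posterior Matching in ReLU Networks

**Theorem 3.1.** *For every architecture satisfying (1), with the prior and query model of Section 2,*
$$\frac DC+c\,k_H\;\le\;\kappa^*\;\le\;\frac DC+K\,d\log^3k_1 .$$

Since $D\ge k_1(d-1)$, the best rate satisfies
$$0<C-\frac D{\kappa^*}\le K\,\frac{\log^3k_1}{k_1}.$$
If $d/k_H$ stays bounded, then $D\asymp d^2$, and the gap to capacity lies between constant multiples of $1/d$ and $\log^3d/d$.

The channel inputs of these policies are also close to the capacity-achieving distribution. Let $\overline W$ denote the optimal transport distance for the cost $\min(|l-l'|,1)$.

**Corollary 3.1.1.** *The policies that give the upper bound in Theorem 3.1 satisfy*
$$\limsup_{\varepsilon\to0}\ \frac1n\sum_{t=1}^n\mathbb E\,\overline W\big(p_{L_t\mid\mathcal L_{t-1}},B_{\sqrt P}\big)\le K\sqrt{\frac{\log^3k_1}{k_1}} .$$

### 3.1 Coding at a Junction

Let $G$ be a group of $m\ge0$ neurons in one hidden layer. We call $x$ a *junction* for $G$ if, in a neighborhood of $x$,
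$$h_\theta=w_0+\sum_{j=1}^m\sigma_j(w_j)_+,\qquad\sigma_j\in\{-1,1\}.$$
Here $w_0,\dots,w_m$ must be linearly independent linear forms that vanish at $x$, and $w_1,\dots,w_m$ must be positive multiples of the preactivations in $G$ on that neighborhood.

Restricting the network to a transversal slice through an approximate junction gives the following problem. A query is a pair $(\lambda,u)$ with $\lambda\ge0$ and $u\in\mathbb R^{m+1}$, and its logit is $\lambda g(u)$, where
$$g(u)=y_0+\sum_{j=1}^m\sigma_j(y_j)_+,\qquad y=A(u-z). \tag{2}$$
The signs $\sigma_j$ are known, while the location $z$ and the matrix $A$ are unknown. In this problem $\|\cdot\|$ denotes the maximum norm and its operator norm.

**Proposition 3.2.** *For every $m\ge0$ there are $\zeta>0$ and $R<\infty$, depending only on $m$ and $P$, with the following property. For every large $T$, some policy makes at most*
$$N=\Big(\frac mC+K\log^2(m+2)\Big)T$$
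*queries with $\|u\|\le R$ and outputs an estimate $\hat z$. Uniformly over $\|z\|\le1/3$ and $\|A-I\|\le\zeta$, with probability tending to one as $T\to\infty$, it satisfies $\|\hat z-z\|\le2e^{-T}$ and $\sum_tL_t^2\le NP$.*

To see the mechanism, suppose that $A=I$ and that $g(u)$ has been measured exactly. For $j\ge1$, query the point
$$u'=u+\frac{2\sqrt P}\lambda e_j-\Big(g(u)+\frac{\sigma_j\sqrt P}\lambda\Big)e_0 .$$
Whenever $\lambda|u_j-z_j|\ge2\sqrt P$, the logit is
$$\lambda g(u')=\sigma_j\sqrt P\,\operatorname{sign}(u_j-z_j).$$
If $u_j$ is the posterior median of $z_j$, this is exactly the posterior matching input. A single measurement of $g(u)$ serves all $m$ coordinates. The proof shows that $O(\log^2(m+2))$ labels suffice for that measurement, and that errors can be corrected within the power constraint.

### 3.2 From Junctions to Weights

Locating a junction gives one linear equation for the incoming weights of each neuron in its group. To approach capacity, we need few junctions and no redundant equations.

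**Proposition 3.3.** *Every regular network satisfying (1) has a list of $O(d\log k_1)$ junctions with the following properties.*

1. *Each neuron in hidden layer $\ell$ belongs to the groups of exactly $k_{\ell-1}-1$ junctions, and the vectors $v_{\ell-1}(x)$ at those junctions are linearly independent.*
2. *There are $k_H-1$ junctions with empty group, and the vectors $v_H(x)$ at those junctions are linearly independent.*

The full policy has three phases. It first uses a negligible number of random examples to find these junctions approximately. It then locates each one by Proposition 3.2. Finally, it solves the resulting linear equations one layer at a time.

## 4 Conclusion

For wide pyramidal ReLU networks with synthesized queries, the capacity of the label channel determines the high-accuracy label complexity up to a factor that tends to one. The obstruction found in logistic regression persists at every finite width, but it affects a vanishing fraction of the labels.

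Several questions remain open. The first phase of the policy is not computationally efficient as described, and we give no bound on how small $\varepsilon$ must be. We have not treated biases or general width profiles. Softmax labels would need a further idea, because an activation bit gives only a two-point input.

## A Proofs of Analytical Results

### A.1 Proof of Proposition 2.1

**Regularity.** The first condition excludes the zero sets of finitely many nonzero polynomials, so it holds almost surely.

For the second, split layer $\ell$ into ten nearly equal blocks. Each deletion leaves $N\ge0.9k_\ell-3$ independent Gaussian columns in dim $q=k_{\ell+1}\le k_\ell/3$. By Wendel (1962), they fail to positively span with probability $\mathbb P(\mathrm{Bin}(N-1,1/2)\le q-1)$. This is exponentially small in $k_\ell$. A union bound over the at most $10k_\ell^2$ deletions, and then over the layers, proves the claim.

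**A consequence of regularity.** Let $\Omega_1=\mathbb R^d$, and for $\ell\ge2$ let $\Omega_\ell$ be the open positive orthant in $\mathbb R^{k_{\ell-1}}$. A positively spanning family represents every vector with strictly positive coefficients, so
$$W_\ell\Omega_\ell=\mathbb R^{k_\ell}. \tag{3}$$
Working backward from the output gives the following property.

**(S)** Delete from a hidden layer any subset of one block and at most two further neurons, and set their outputs to zero. For any prescribed network output, the remaining neurons have strictly positive values that produce it and make all later hidden neurons strictly active.

**Identifiability.** Let $F$ be the function on $\Omega_\ell$ computed by layers $\ell,\dots,H+1$, where $\ell\le H$, and write $y=W_\ell v$. Call a hyperplane $\Pi$ through the origin a *fold* if $\Pi\cap\Omega_\ell\cap\{F\ne0\}$ is nonempty and $F$ is nondifferentiable at almost every point of this set. We show that the folds are exactly the hyperplanes $\{y_j=0\}$.

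By (3) and (S), the hyperplane $\{y_j=0\}$ contains points where $F\ne0$. At such points every hidden layer from $\ell$ on has an active neuron. For each activation pattern, the first regularity condition makes every other preactivation a nonzero linear form on this hyperplane. Hence almost every such point has no other zero preactivation. Near that point, $F$ is a linear function plus a nonzero multiple of $(y_j)_+$, so $\{y_j=0\}$ is a fold.

Any other fold must agree on a set of positive measure with the zero set of a later preactivation. It therefore has the form $\Pi=\{w^Ty=0\}$. The vector $w$ has entries $w_i>0>w_{i'}$, because $w^Ty$ vanishes at a point that is positive on the support of $w$. By (S), choose positive values of $y$ outside $\{i,i'\}$ that give output $1$. Then choose $y_i,y_{i'}<0$ so that $w^Ty=0$.

Near a preimage of this $y$ in $\Omega_\ell$, the function $F$ is nonzero and does not depend on $y_i$. It is thus constant in a direction transversal to $\Pi$. If $\Pi$ were a fold, $F$ would be nondifferentiable on a set of positive volume, which is impossible for a piecewise linear function.

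So $F$ determines the rows of $W_\ell$ up to order and nonzero scale. It also determines their signs, since $F$ is independent of $y_j$ throughout $\{y_j<0\}$ but not throughout $\{y_j>0\}$. By (3), it then determines the corresponding function on $\Omega_{\ell+1}$. Induction ends with the linear output layer, which gives $s$ and the last row of $\bar\theta$. ∎

### A.2 Proof of Proposition 2.2

Define
$$\iota(l)=\log2-h_b(f(l)),\qquad\phi(l)=\min\{(|l|-\sqrt P)^2,1\}.$$
We have $\frac d{dr}\iota(\sqrt r)=f'(\sqrt r)/2$, so $\iota(\sqrt r)$ has a continuous, strictly negative second derivative on $[0,\infty)$. Put $\nu=f'(\sqrt P)/2$, and choose $\bar P$ with $\nu(\bar P-P)\ge1+\log2$. For some $c_0\in(0,1]$ depending only on $P$,
$$\iota(l)\le C+\nu\big(\min\{l^2,\bar P\}-P\big)-c_0\phi(l). \tag{4}$$
For $l^2\le\bar P$, this follows from Taylor's theorem at $r=P$ and $(l^2-P)^2\ge P(|l|-\sqrt P)^2$. For $l^2>\bar P$, it follows from $\iota\le\log2$.

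Let $\beta_t$ be the relative entropy of the law of $Y_t$ given $\mathcal L_{t-1}$ with respect to the uniform law. The chain rule gives $I(\theta;\mathcal L_n)=\sum_t\mathbb E[\iota(L_t)-\beta_t]$. The power assumption gives $\sum_t\mathbb E\min\{L_t^2,\bar P\}\le n(P+\delta\bar P)$. By (4),
$$I(\theta;\mathcal L_n)+\sum_t\mathbb E[c_0\phi(L_t)+\beta_t]\le n(C+\nu\bar P\delta). \tag{5}$$

Now condition on $V$ and $\mathcal L_{t-1}$. The logistic likelihood is log-concave in $a$, so $a$ and $L_t$ have log-concave conditional laws. Let $\omega_t^2$ be the conditional variance of $L_t$.

A log-concave density on the line with variance $\omega^2>0$ is at most $1/\omega$ (Lovász and Vempala, 2007, Lemma 5.5). Thus $L_t$ lies within $\omega_t/8$ of $\{\pm\sqrt P\}$ with conditional probability at most $1/2$, and
$$\mathbb E[\phi(L_t)\mid V,\mathcal L_{t-1}]\ge\min\{\omega_t^2,1\}/128.$$
This also holds trivially when $\omega_t=0$.

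The relative entropy between labels with logits $l$ and $l'$ is at most $(l-l')^2/8$. Taking $l'$ to be the conditional mean shows that $Y_t$ carries at most $\min\{\omega_t^2/8,\log2\}$ conditional nats about $a$. Hence
$$I(a;\mathcal L_n\mid V)\le128\sum_t\mathbb E\phi(L_t).$$
Substituting into (5) completes the proof. ∎

### A.3 Proof of Theorem 3.1

**Lower bound.** Consider policies whose success probability tends to one. The normal form has a density on its product of spheres. Fix $\gamma>0$, and choose $b$ so that this density, evaluated at $\bar\theta$, is at most $b$ with probability at least $1-\gamma$.

Consider the event that the density is at most $b$ and the output is $\varepsilon$-accurate. Its probability is at least $1-\gamma-o(1)$. If $\theta$ and $\mathcal L_n$ were independent, its probability would be $O(\varepsilon^D)$. Data processing for relative entropy, followed by $\gamma\to0$, gives
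$$I(\theta;\mathcal L_n)\ge(D-o(1))\log(1/\varepsilon). \tag{6}$$

Let $a=W_{H+1}^T$, and let $V$ consist of the hidden weights and the signs of the entries of $a$. Up to a null set, regularity depends only on $V$. Given $V$, the prior of $a$ is therefore a Gaussian restricted to an orthant, which is log-concave. The normalized output row has a conditional density on a sphere of dimension $k_H-1$. The argument for (6), applied conditionally on $V$, gives
$$I(a;\mathcal L_n\mid V)\ge(k_H-1-o(1))\log(1/\varepsilon).$$
Proposition 2.2 now yields $C\kappa^*\ge D+c(k_H-1)$.

**Upper bound.** We use Propositions 3.2 and 3.3, which are proved below. Fix the order of the hidden neurons by sorting the rows of $\bar\theta$ lexicographically, one layer at a time.

Take a junction $x$ from Proposition 3.3, with forms $w_0,\dots,w_m$. Choose rational vectors $p_0,\dots,p_m$ close to a dual family of these forms. Next choose a small rational $\gamma>0$, and then a rational $x^0$ very close to $x$. Put
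$$X(u)=x^0+\gamma\sum_iu_ip_i,\qquad A_{ji}=w_j(p_i).$$
The choices can be made so that $h_\theta(X(u))=\gamma g(u)$ for $\|u\|\le R$, where $g$ has the form (2), $\|A-I\|\le\zeta$ and $\|z\|\le1/3$. By homogeneity, the input $\lambda X(u)/\gamma$ implements the query $(\lambda,u)$.

All the forms vanish at $X(z)$, and this point can be made arbitrarily close to $x$. We may therefore assume that the independence statements of Proposition 3.3 hold at the points $X(z)$.

Define a *plan* to be a list of such rational data, groups and signs, with the counts in Proposition 3.3. It also includes, for each row of $\bar\theta$, a rational vector having positive inner product with that row. There are countably many plans, and every regular network has a valid one. Select the first valid plan in a fixed enumeration. By Proposition 2.1, this choice depends only on $h_\theta$.

Set $T=\log(1/\varepsilon)+\sqrt{\log(1/\varepsilon)}$. The policy first labels $\lceil\sqrt T\rceil$ independent standard Gaussian inputs, and guesses the selected plan by maximum posterior probability.

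This guess is correct with probability tending to one, by the argument of Doob (1949). In an infinite sample, the average labels over rational boxes converge almost surely, and their limits determine $h_\theta$. These limits form an injective Borel function of the sorted pair $(\bar\theta,s)$, so the inverse is Borel. The selected plan is thus measurable with respect to the infinite sample, and martingale convergence proves the claim. The energy $\sum L_t^2$ spent in this phase is $o(T)$ in probability.

The policy then applies Proposition 3.2 to each slice of the plan. The group sizes sum to at most $D$, and there are $O(d\log k_1)$ groups, each of size at most $k_1$. So the total number of labels is at most
$$n=\big(D/C+Kd\log^3k_1\big)T,$$
and the total energy is at most $nP$ with probability tending to one. Any unused labels are spent on $x=0$.

Finally, each row in layer $\ell$ of $\bar\theta$ is a unit normal to $k_{\ell-1}-1$ independent vectors $v_{\ell-1}(X(z))$, computed in the normalized network. Its sign is fixed by the plan. This includes the output row, because $h_\theta(X(z))=0$. The unit normal is a locally Lipschitz function of those vectors, and they are locally Lipschitz in $z$ and the earlier layers.

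Solving layer by layer with $\hat z$ in place of $z$ therefore gives error at most $K_\theta e^{-T}$ for large $T$, where $K_\theta<\infty$ does not depend on $T$. This is below $\varepsilon$ with probability tending to one. ∎

### A.4 Proof of Corollary 3.1.1

By (5), (6) and the upper bound in Theorem 3.1,
$$\limsup_{\varepsilon\to0}\frac1n\sum_t\mathbb E[\phi(L_t)+\beta_t]\le K\frac{\log^3k_1}{k_1}.$$
Condition on $\mathcal L_{t-1}$, and round $L_t$ to a nearest point $\tilde L_t$ of $\{\pm\sqrt P\}$. The transport cost of this rounding is $\mathbb E\sqrt{\phi(L_t)}$.

We have $\mathbb E[Y_t\mid L_t]=\tanh(L_t/2)$, and Pinsker's inequality gives $|\mathbb EY_t|\le\sqrt{2\beta_t}$. Hence
$$\tanh(\sqrt P/2)\,\big|\mathbb E\operatorname{sign}\tilde L_t\big|\le\sqrt{2\beta_t}+2\,\mathbb E\sqrt{\phi(L_t)}.$$
Balancing the two atoms costs at most $|\mathbb E\operatorname{sign}\tilde L_t|/2$. Averaging over the history and over $t$, and applying Cauchy–Schwarz, gives the result. ∎

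### A.5 Proof of Proposition 3.2

Let $M=\max\{m+1,M_0\}$, where $M_0$ is sufficiently large depending on $P$. Implied constants below depend only on $P$. Put $\eta=1-f(\sqrt P)$, so that $C=\log2-h_b(\eta)$.

**Step 1: Horstein's scheme.** Let $\xi$ be uniform on an interval. At time $t$ the scheme asks whether $\xi\ge\mu_t$, where $\mu_t$ is the posterior median, and the answer is flipped with probability $\eta$. The posterior density $\pi_t$ is then multiplied by $2(1-\eta)$ on the reported side and by $2\eta$ on the other. Take $\pi_t$ right-continuous, and set $\rho_t=1/\pi_t(\mu_t)$.

**Lemma A.1.** *There is $\alpha=\alpha(P)$ such that, with probability at least $1-M^{-3}$, the following hold for all $0\le s\le t\le M^4$:*
$$M^{-\alpha}\rho_t\le|\mu_t-\xi|\le M^\alpha\rho_t, \tag{7}$$
$$\log(\rho_s/\rho_t)\ge C(t-s)-\alpha\sqrt{(t-s)\log M}-\alpha\log M. \tag{8}$$

*Proof.* Fix $s$, and for $t\ge s$ let $U_t$ be the smaller of the two posterior masses on either side of $\mu_s$. That side lies entirely on one side of $\mu_t$. Its mass is multiplied by $2\eta$ or $2(1-\eta)$, each with conditional probability $1/2$. Therefore
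$$\mathbb E\sqrt{U_t}\le\vartheta^{t-s},\qquad\vartheta=\big(\sqrt\eta+\sqrt{1-\eta}\big)/\sqrt2<1.$$
Question $s$ separates $\xi$ from $\mu_t$ with probability $\mathbb EU_t\le\vartheta^{t-s}$.

Choose $\tau=O(\log M)$ with $\vartheta^\tau\le M^{-13}$. Except with probability $O(M^{-5})$, no such separation occurs with $t-s\ge\tau$. On this event, $\pi_t$ varies by a factor of at most $((1-\eta)/\eta)^\tau=M^{O(1)}$ between $\xi$ and $\mu_t$.

The posterior mass between these two points is uniform on $[0,1/2]$. It exceeds $M^{-8}$ for all $t\le M^4$, except with probability $O(M^{-4})$. This proves (7).

Finally, $\log\pi_t(\xi)$ is a random walk with bounded independent increments of mean $C$, and it differs from $-\log\rho_t$ by $O(\log M)$. Hoeffding's inequality and a union bound give (8). ∎

Fix the parameters
$$\alpha_1=2\alpha+2,\qquad\alpha_2=\alpha_1+11,\qquad\zeta=M^{-\alpha_2-7},\qquad\delta=M^{-2\alpha_2-17},$$
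$$R=M^5,\qquad J=M^3,\qquad Z=M^J.$$
The function $g$ is $2M$-Lipschitz and $g(z)=0$. Also, the effect on $g$ of a shift $w$ in $u$ differs from that of the same shift in $y$ by at most $M\zeta\|w\|$.

**Step 2: Measuring the output and reading a bit.** The subroutine $\mathrm{Measure}(u,\Delta)$ starts with $\hat g=0$ and $S=M^4\Delta$. While $S>M^{-\alpha_2}\Delta$, it does the following.

1. Repeat the query $(1/S,\,u-\hat ge_0)$ a total of $\lceil K\log M\rceil$ times. Let $\hat L$ be $f^{-1}$ of the fraction of positive labels, clipped to $[-3,3]$.
2. If $|\hat L|>2$, stop and raise an *alarm*. Otherwise add $S\hat L$ to $\hat g$ and halve $S$.

At the end it raises an alarm if $|\hat g|>M^2\Delta$, and otherwise returns $\hat g$. A call uses $O(\log^2M)$ labels.

A call is *accurate* if each $\hat L$ is within $1/8$ of the true logit clipped to $[-3,3]$. For $K$ large enough, Hoeffding's inequality shows that each call is accurate with conditional probability at least $1-\delta$.

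We always have $|\hat g|\le4M^4\Delta$, so each logit is within $1/8$ of $(g(u)-\hat g)/S$. In an accurate call, every update therefore leaves an error of at most $S/4$, with $S$ taken before halving. Accurate calls consequently have these properties:

- **(M1)** If there is no alarm, then $|\hat g-g(u)|\le M^{-\alpha_2}\Delta$ and $|g(u)|\le2M^2\Delta$.
- **(M2)** If $|g(u)|\le M^4\Delta$, all logits have magnitude at most $2$. If $|g(u)|\le M^2\Delta/2$, there is no alarm.

After a call without an alarm, a *read* of coordinate $j\ge1$ is the single query
$$\Big(\lambda,\ u+\frac{2\sqrt P}\lambda e_j-\Big(\hat g+\frac{\sigma_j\sqrt P}\lambda\Big)e_0\Big),\qquad\lambda=M^{\alpha_1}/\Delta.$$
If the call was accurate, (M1) shows that the logit is within $M^{-10}$ of
$$\sigma_j\big[(\lambda y_j+2\sqrt P)_+-(\lambda y_j)_+-\sqrt P\big],\qquad y=A(u-z). \tag{9}$$
This expression always lies in $[-\sqrt P,\sqrt P]$. It equals $\sigma_j\sqrt P\operatorname{sign}(y_j)$ when $\lambda|y_j|\ge2\sqrt P$.

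**Step 3: Testing an estimate.** For a center $b$ and a scale $\Delta$, write
$$w=A(b-z)/\Delta,\qquad r=\|w\|.$$
For each sign $\sigma$, let $\mathbf1_\sigma$ be the indicator vector of $G_\sigma=\{j\ge1:\sigma_j=\sigma\}$. Put $\Gamma_\sigma(s)=\sigma g(b+s\Delta\mathbf1_\sigma)/\Delta$, and let $[\cdot]$ denote clipping to $[0,1]$. Up to errors of $O(M\zeta)$,
$$\Gamma_\sigma(-1)-\Gamma_\sigma(-2)=\sum_{j\in G_\sigma}[w_j-1],$$
$$|G_\sigma|-\Gamma_\sigma(2)+\Gamma_\sigma(1)=\sum_{j\in G_\sigma}[-w_j-1].$$
If $w_j\le2$ for all $j\ge1$, then, to the same accuracy,
$$g\big(b-2\Delta(\mathbf1_++\mathbf1_-)\big)/\Delta=w_0.$$

The subroutine $\mathrm{Test}(b,\Delta)$ estimates these five quantities with nine calls to Measure at scale $\Delta$. It raises an alarm if any call does, if one of the four estimated sums exceeds $1/2$, or if the last estimate exceeds $3/2$ in magnitude. When all calls are accurate, (M1) and (M2) show that it raises no alarm if $r\le1$, and that it raises an alarm if $r\ge2$.

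**Step 4: Refining an estimate.** The subroutine $\mathrm{Refine}(b,\Delta)$ takes $\|b\|\le1/3$. For each $j\ge1$ it starts Horstein's scheme for $z_j$ on an interval of length $M^4\Delta$. The interval is placed at random so that the position of $b_j$ within it is uniform.

For $i=0,\dots,J-1$, put $\Delta_i=M^{-i}\Delta$, and also put $\Delta_J=\Delta/Z$. At level $i$, let the *window* be the cube of radius $4\Delta_i$ around the current $b$. Call coordinate $j$ *finished* once its value of $\rho$ is at most $M^{-\alpha}\Delta_{i+1}/2$. The level proceeds as follows.

1. While some coordinate is unfinished, perform a *round*. Set $u_0=b_0$, and let each other $u_j$ be its current median, clipped to the window. Call $\mathrm{Measure}(u,\Delta_i)$ and read each unfinished coordinate once. Give the scheme for $z_j$ the answer "$z_j<\mu$" if $\sigma_jY=1$, and the opposite answer otherwise.
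2. Call $\mathrm{Measure}\big(b-4\Delta_i(\mathbf1_++\mathbf1_-),\Delta_i\big)$ to obtain $\hat g$. Replace $b_0$ by $b_0-\hat g$ and each other $b_j$ by its median. Clip the result to the intersection of the window with $[-1/3,1/3]^{m+1}$.

Refine raises an alarm if any call does. It also raises one if a level would need more than $K\log M$ rounds, or if a coordinate would need more than
$$n_0=\big\lceil(1+1/M)(\log Z)/C\big\rceil\le M^4$$
reads in total. The center always moves by at most $5\Delta$.

*Claim.* If $\|b-z\|\le3\Delta$, then with probability at least $1-1/(2M)$ there is no alarm and the final center is within $\Delta/(2Z)$ of $z$.

The position of $z_j$ in its interval is within total variation distance $3M^{-4}$ of uniform. Couple each coordinate with an ideal run of Horstein's scheme. Suppose that every ideal run satisfies (7) and (8), that every call is accurate, and that the reads so far agree with the ideal answers. We show by induction that $\|b-z\|\le3\Delta_i$ at the start of level $i$.

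Every point measured at this level is within $7\Delta_i$ of $z$, so (M2) excludes alarms from Measure. For an unfinished coordinate, clipping preserves the side of $z_j$ on which the median lies. By (7),
$$|u_j-z_j|\ge\tfrac12M^{-2\alpha-1}\Delta_i.$$
Thus $y_j$ has the sign of $u_j-z_j$, and $\lambda|y_j|\ge M/4\ge2\sqrt P$. By (9), the next read can be coupled to the ideal answer, except with probability $M^{-10}$.

Each level requires $\rho$ to fall by a factor $M^{O(1)}$, which takes $O(\log M)$ rounds by (8). The whole run requires $\log\rho$ to fall by $\log Z+O(\log M)$. By (8), $n_0$ reads suffice, because
$$Cn_0-\log Z\ge M^2\log M,\qquad\sqrt{n_0\log M}=O(M^{3/2}\log M).$$
Neither limit is therefore exceeded.

At the end of the level, (7) places each median within $\Delta_{i+1}/2$ of $z_j$. At the last measured point, $y_j<0$ for every $j\ge1$, so $g=y_0$ there. The new $b_0$ has error at most $(7\zeta+M^{-\alpha_2})\Delta_i\le\Delta_{i+1}/2$. Clipping cannot increase these errors, which completes the induction.

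The total probability of the excluded events is at most
$$m(M^{-3}+3M^{-4})+mn_0M^{-10}+O(\delta J\log M)\le\frac1{2M}.$$
This proves the claim.

**Step 5: The policy and its accuracy.** The state is a pair $(b,p)$, initially $(0,0)$, with scale $\Delta=Z^{-p}$. A *stage* runs $\mathrm{Test}(b,\Delta)$ and then $\mathrm{Refine}(b,\Delta)$. If there is no alarm, the policy adopts the refined center and increases $p$ by one. An alarm ends the stage at once. The policy then keeps the center with which the stage began, and replaces $p$ by $\max\{p-1,0\}$. All query points have norm at most $R$.

Let $q$ be the least nonnegative integer with $r\le Z^q$, and put $\Phi=p-2q$. When $p=0$ we have $r\le1$, so initially $\Phi=0$. By Steps 3 and 4, a stage increases $\Phi$ by at least one with conditional probability at least $1-1/M$:

- If $r\le1$, refinement succeeds, $p$ increases, and $q$ stays zero.
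- If $r\ge2$, the test raises an alarm, and both $p$ and $q$ decrease by one.
- If $1<r<2$, either an alarm in the test or a successful refinement increases $\Phi$.

No stage decreases $\Phi$ by more than three. Indeed, an alarm cannot increase $q$, and a refinement gives a new value of $r$ that is at most $Z(r+6)\le Z^{q+2}$.

Run $n_1=\big\lceil T/((1-5/M)\log Z)\big\rceil$ stages. By Azuma's inequality, with probability tending to one, at most $5n_1/(4M)$ of them fail to increase $\Phi$. In that case $\Phi\log Z\ge T$, and
$$\|b-z\|\le2Z^{q-p}\le2Z^{-\Phi}\le2e^{-T}.$$
Each stage makes at most $mn_0$ reads and $O(J\log M)=O(\log Z)$ calls to Measure. In total there are at most $(m/C+O(1))T$ reads, $O(T)$ calls, and $O(T\log^2M)$ labels spent within calls.

**Step 6: Energy.** Number all calls to Measure consecutively. For call $i$, with arguments $(u,\Delta)$, put
$$Q_i=\max\{1,\ |g(u)|/(M^4\Delta)\},$$
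and let $\chi_i$ indicate that the call is inaccurate. Say that the call is *clean* if $Q_i=1$ and $\chi_i=0$.

By (M2) and (9), clean calls have logits of magnitude at most $2$, and their reads have logits of magnitude at most $\sqrt P+M^{-10}$. Together they use energy at most
$$P\big(m/C+O(\log^2M)\big)T.$$
Any call, together with its reads, uses at most $M^2$ labels. By the Lipschitz bound on $g$, their logits have magnitude at most $M^{\alpha_2+6}Q_i$. It remains to bound the sum of $Q_i^2$ over calls that are not clean.

Let $(u',\Delta')$ be the arguments of the next call. There are two cases.

- If no alarm intervenes, then $\Delta'\ge\Delta/M$ and $\|u'-u\|\le12\Delta$, so $Q_{i+1}\le2MQ_i$. If also $\chi_i=0$, then (M1) gives $Q_{i+1}=1$.
- If an alarm intervenes, then either $\Delta'=1$ and $Q_{i+1}=1$, or else $\Delta'\ge M\Delta$ and $\|u'-u\|\le12\Delta'$. Either way, $Q_{i+1}\le\max\{1,Q_i/2\}$.

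Thus $Q_1=1$ and $Q_{i+1}\le\max\{1,(4M)^{\chi_i}Q_i/2\}$. Tracing back to the last index at which $Q$ equals one gives
$$Q_i^2\,\mathbf1\{\text{call }i\text{ is not clean}\}\le\sum_{s\le i}\chi_s\prod_{j=s}^{i-1}\frac{(4M)^{2\chi_j}}4 .$$
The right side is increasing in the $\chi_j$, each of which has conditional mean at most $\delta$. We may therefore dominate them by a two-sided sequence of independent Bernoulli$(\delta)$ variables. The resulting bound is a stationary ergodic sequence, with mean at most
$$\delta+4\delta M^2\sum_{j\ge0}\big(\tfrac14+4\delta M^2\big)^j\le9\delta M^2.$$

Our choice of $\delta$ gives $M^{2\alpha_2+14}\cdot9\delta M^2<1$. By the ergodic theorem, the calls that are not clean, with their reads, use energy $O(T)$ with probability tending to one. The dominating sequence does not depend on $A$ or $z$, so the convergence is uniform. Since $\log M=O(\log(m+2))$, enlarging $K$ gives both the label bound and the energy bound. ∎

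### A.6 Proof of Proposition 3.3

Fix a hidden layer $\ell$ and a nonempty group $G$ contained in one of its blocks. By (3), the subspace
$$N_G=\{v:(W_\ell v)_j=0\text{ for all }j\in G\}$$
has dimension $k_{\ell-1}-|G|$. Call $v\in N_G\cap\Omega_\ell$ *admissible* if $y=W_\ell v$ satisfies three conditions:

- Its entries outside $G$ are nonzero, and at least one is positive.
- It makes all later hidden neurons strictly active.
- It gives network output zero.

**Admissible vectors give junctions.** By (3), an admissible $v$ equals $v_{\ell-1}(x)$ for some $x$ at which all earlier neurons are strictly active. Near $x$, the map from the input to $y$ agrees with a surjective linear map, and
$$h_\theta=\sum_{i\in S}a_iy_i+\sum_{j\in G}a_j(y_j)_+,\qquad a^T=W_{H+1}\cdots W_{\ell+1}.$$
Here $S$ is the nonempty set of active neurons outside $G$, and every $a_j$ is nonzero by regularity. The forms $\sum_{i\in S}a_iy_i$ and $|a_j|y_j$, for $j\in G$, are independent and vanish at $x$. Hence $x$ is a junction for $G$.

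**Admissible vectors span $N_G$.** Fix $i\notin G$, and apply property (S) from A.1 with $G\cup\{i\}$ deleted. Together with (3), it gives admissible vectors whose images agree in every coordinate except $y_i$, which can take any negative value. The image under $W_\ell$ of the span of the admissible vectors therefore contains $e_i$ for every $i\notin G$. This span also contains $\ker W_\ell$, because $\Omega_\ell$ is open. It follows that the span is $N_G$.

**Choosing the list.** For each block $G$, choose an admissible basis of $N_G$. Split $G$ into two nearly equal parts. For each part $G'$ we have $N_G\subseteq N_{G'}$, so the basis extends to one of $N_{G'}$ by adding $|G|-|G'|$ vectors admissible for $G'$. Continue until all groups are single neurons.

The vectors chosen for the groups containing neuron $j$ form a basis of $N_{\{j\}}$, which proves the first property. The blocks require at most $10k_{\ell-1}$ junctions. Each of the at most $\lceil\log_2k_\ell\rceil$ rounds of splitting adds at most $k_\ell$ more.

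By (3), the kernel of $W_{H+1}$ meets the open positive orthant, so it has a basis of $k_H-1$ strictly positive vectors. Each is $v_H(x)$ for an input at which all hidden neurons are strictly active. The network is a nonzero linear form near such an input, so it is a junction with empty group. This proves the second property.

The widths decrease geometrically by (1), so the list has $O(d\log k_1)$ entries. ∎
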